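\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}

\begin{document}

\title{Small batches outperform every full-batch algorithm in recovering\\ a high-dimensional signal: exact cost and optimal data selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kamali and Urbani found that Stochastic Gradient Descent (SGD) recovers an $N$-dimensional signal from $\alpha N$ random quadratic measurements faster than Gradient Descent. We ask whether the advantage of small batches survives when the update rule is arbitrary, and how the batches should best be chosen. For every $\alpha>1/2$ we determine the number of single-datapoint gradients that is needed, including its leading constant, over all adaptive algorithms. With random batches containing a fraction $b$ of the data it is $\alpha bN\log N/\log[1+b(2\alpha-1)]$, which increases strictly with $b$. We also find the optimum over all ways of selecting the data. It is attained by setting aside the datapoints with small labels and replaying each of the others with an explicit label-dependent period. Finally, for $\alpha\ge1.3$, plain SGD started at small norm becomes correlated with the signal at a cost at which no full-batch algorithm can.
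\end{abstract}

\maketitle

\section*{Introduction}

Stochastic Gradient Descent (SGD) differs from Gradient Descent (GD) in that each step looks at only part of the dataset. High-dimensional inference problems offer a controlled setting in which to measure what this buys. Kamali and Urbani \cite{KU} studied a signal encrypted by random quadratic measurements \cite{Fyo}, with batches defined by Bernoulli selection variables \cite{Mig}. By integrating the equations of dynamical mean field theory, they found that small batches shorten the relaxation time and lower the recovery threshold.

This comparison keeps the update rule fixed. So do the rigorous results on online SGD \cite{BGJ}, multi-pass SGD \cite{FW} and full-batch GD \cite{Kov} in related models. It leaves open whether a better use of full gradients, through momentum, annealing or message passing, would close the gap. It also leaves open whether drawing the selection variables at random is a good idea.

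A second line of research bounds whole classes of algorithms. For finite sums, the bounds of \cite{AB,WS} concern worst-case convex instances and hold up to constants. Approximate message passing (AMP) is optimal among first-order methods for a number of iterations that does not grow with the dimension $N$ \cite{CMW}, but leaving a random initial condition takes order $\log N$ iterations \cite{LFW}. The closest result to ours is due to Simchowitz, El Alaoui and Recht \cite{SER}. For a single spiked Wigner matrix of strength $\lambda$, they show that $k$ adaptive matrix-vector products amplify the squared overlap with the spike by at most order $\lambda^{4k}$. The growth under AMP is $\lambda^{2k}$, so this fixes the number of products only up to a factor two. With a single matrix there are also no batches to choose.

Here we solve the finite-sum problem for the model of \cite{KU}, with matching constants. We obtain the optimal cost at every batch size and the optimal selection of the data, and we compare plain SGD with these limits.

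\section*{The model and the algorithms}

The signal $w^*\in\RR^N$ is uniform on the sphere $|w^*|^2=N$. The matrices $J^1,\dots,J^M$, with $M/N\to\alpha$, are symmetric, with zero diagonal and independent standard Gaussian entries above it. The labels and the single-datapoint losses are
\begin{equation}
y_\mu=\frac{w^*\cdot J^\mu w^*}{2N},\qquad v_\mu(w)=\frac12\Big(y_\mu-\frac{w\cdot J^\mu w}{2N}\Big)^2 .
\end{equation}
The dynamics of \cite{KU} is
\begin{equation}\label{sgd}
w(t+1)=w(t)-\frac\eta b\sum_\mu\sigma_\mu(t)\nabla v_\mu(w(t)),
\end{equation}
where the $\sigma_\mu(t)\in\{0,1\}$ are independent with mean $b$. GD is the case $b=1$.

A \emph{call} to datapoint $\mu$ at the point $w$ returns $J^\mu w$. Given $y_\mu$, this determines $\nabla v_\mu(w)$. Conversely, the gradient at a small multiple of $w$ determines $J^\mu w$. A call therefore amounts to one single-datapoint gradient.

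An \emph{algorithm} knows all the labels. At step $t$ it chooses a point $w(t)$ and calls there all datapoints with $\sigma_\mu(t)=1$. At the end it outputs $\hat w$. Its choices are arbitrary measurable functions of the labels, the earlier answers and a random seed. We consider two classes.

\emph{Batch size $b\in(0,1]$.} The $\sigma_\mu(t)$ are drawn as in Eq.~\eqref{sgd} and form part of the seed. The cost of $T$ steps is $bMT$.

\emph{Free selection.} The algorithm also chooses the $\sigma_\mu(t)$ adaptively. Its cost is the maximal total number of calls.

We measure the quality of the output by
\begin{equation}
\ov(\hat w)=\frac{(\hat w\cdot w^*)^2}{N|\hat w|^2},\qquad \Delta=\frac1N\min_\pm|\hat w\pm w^*|^2\ \ge\ 1-\ov(\hat w).
\end{equation}
All parameters are fixed as $N\to\infty$, and ``whp'' means with probability tending to one.

\section*{Dynamics of the information}

We first describe the mechanism, which is made rigorous in the Appendices. Let $S(t)\ll1$ be the best squared overlap attainable after $t$ steps. A call to $\mu$ carries information about the signal in proportion to $y_\mu^2$ and to the value of $S$ when the call is made. A later call to the same datapoint replaces this information and does not add to it. This leads to
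\begin{equation}\label{mech}
S(t)\simeq\frac1N\sum_\mu4y_\mu^2\,a_\mu(t),\qquad
a_\mu(t+1)=\begin{cases}S(t)&\text{if }\sigma_\mu(t+1)=1,\\ a_\mu(t)&\text{otherwise.}\end{cases}
\end{equation}
The cost is dominated by the growth of $S$ from $1/N$ to order one.

The labels are asymptotically distributed as $y\sim\mathcal N(0,1/2)$. With random batches, Eq.~\eqref{mech} thus multiplies $S$ by $1+b(2\alpha-1)$ at each step. In units of $N\log N$ the cost is
\begin{equation}\label{kb}
\kappa(b)=\frac{\alpha b}{\log[1+b(2\alpha-1)]}.
\end{equation}
Suppose instead that a datapoint with label $y$ is called each time $\log S$ has grown by $x(y)$. Its ratio $a_\mu/S$ then averages to $(1-e^{-x})/x$. Minimizing the number of calls subject to Eq.~\eqref{mech} gives
\begin{equation}\label{period}
1-(1+x(y))e^{-x(y)}=\frac{y_c^2}{y^2}\quad\text{for }|y|>y_c,\qquad x(y)=\infty\quad\text{for }|y|\le y_c .
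\end{equation}
The cutoff $y_c$ and the cost $\kappa_*$ are defined by
\begin{equation}\label{kstar}
4\alpha\,\E\Big[y^2\,\frac{1-e^{-x(y)}}{x(y)}\Big]=1,\qquad \kappa_*=\alpha\,\E\frac1{x(y)} .
\end{equation}
The left side of the first equation decreases continuously from $2\alpha$ to $0$ as $y_c$ grows, so there is a unique solution for $\alpha>1/2$. A scheduling problem of the same form arises in keeping copies of web pages up to date \cite{CGM}.

\section*{Results}

\begin{theorem}\label{main}
Let $\alpha>1/2$ and $\varepsilon>0$. Put $\kappa=\kappa(b)$ for batch size $b$, and $\kappa=\kappa_*$ for free selection.

(i) There is $c>0$ such that every algorithm of the class with cost at most $(\kappa-\varepsilon)N\log N$ has $\ov(\hat w)\le N^{-c}$ whp.

(ii) Some polynomial-time algorithm of the class with cost at most $(\kappa+\varepsilon)N\log N$ has $\Delta\le\max(0,2-2\alpha)+\varepsilon$ whp.
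\end{theorem}

For $\alpha\ge1$, the best attainable $\Delta$ therefore drops from $1$ to $0$ at the cost $\kappa N\log N$. By concavity of the logarithm, $\kappa(b)$ is strictly increasing. It goes from $\kappa(0^+)=\alpha/(2\alpha-1)$ to $\kappa(1)=\alpha/\log(2\alpha)$. No update rule can make up for a larger batch.

Random selection is never optimal. We check at the end of Appendix B that
\begin{equation}\label{compare}
\kappa_*<\kappa(0^+),\qquad \lim_{\alpha\downarrow1/2}\frac{\kappa(b)}{\kappa_*}=\pi,\qquad \lim_{\alpha\to\infty}\kappa_*=0 .
\end{equation}
As an illustration, at $\alpha=2$ we have $\kappa(1)\simeq1.44$ and $\kappa(0.1)\simeq0.76$. A numerical quadrature of Eq.~\eqref{kstar} gives $y_c\approx1.0$ and a value of $\kappa_*$ about ten times smaller than $\kappa(1)$. Only about $15\%$ of the datapoints are replayed during the growth of the overlap.

We now return to the original rule.

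\begin{theorem}\label{plain}
Let $\alpha>1/2$, $\varepsilon>0$ and $\kappa_{\rm SGD}=2\alpha^2/(2\alpha-1)^2$. For every sufficiently small $b>0$ there are a constant $C$ and a time $T$, with $bMT\le(\kappa_{\rm SGD}+\varepsilon)N\log N$, such that the following holds. Run Eq.~\eqref{sgd} with $\eta=(2+1/\alpha)b$ from $w(0)\sim\mathcal N(0,N^{-C}I)$. Then for every $s>0$,
\[
\limsup_{N\to\infty}\PP\big(\ov(w(T))\le s\big)\le Cs .
\]
\end{theorem}

Plain SGD thus reaches an overlap of order one within a factor $2\alpha/(2\alpha-1)$ of the optimal cost for random batches. Moreover $\kappa_{\rm SGD}<\kappa(1)$ is equivalent to $(2\alpha-1)^2>2\alpha\log(2\alpha)$, which holds for all $\alpha\ge1.3$. In this range SGD becomes correlated with the signal while every full-batch algorithm of equal cost still has a polynomially small overlap.

\section*{Discussion}

The two advantages reported in \cite{KU} behave differently once the update rule is free. The difference in recovery thresholds disappears, since every batch size allows recovery as soon as there are as many equations as unknowns. The difference in speed, counted in gradients, remains. By Eq.~\eqref{mech} its origin is that small batches evaluate each datapoint at a better informed point. Randomness of the batches is not needed for this gain, and the optimal schedule is periodic. The cutoff in Eq.~\eqref{period} also gives an exactly solvable case of data pruning, with a computational purpose where that of \cite{Sor} is statistical.

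Our results concern the leading order in $\log N$. Theorem~\ref{plain} describes only the escape from a small initial condition. We do not determine the recovery threshold of Eq.~\eqref{sgd} started from $|w(0)|^2=N$.

\appendix

\section*{Appendix A: Gaussian conditioning}

Write $\ell=\log N$. The symbol $\tO$ hides a fixed power of $\ell$, and $o(1)$ is meant in probability. Error terms are measured in Euclidean norm for vectors and in operator norm for matrices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm.

Let $u=w^*/\sqrt N$, $U=uu^T-\operatorname{diag}(u_i^2)$ and $\varsigma=\|U\|^2$. Let $G^\mu$ be $J^\mu/\sqrt2$ plus an independent standard Gaussian diagonal, which an algorithm can generate itself. Then $G^\mu$ is a standard Gaussian vector in the space of symmetric matrices, and
\[
z_\mu:=\sqrt2\,y_\mu=\langle G^\mu,U\rangle .
\]
Whp $1-\varsigma\le\max_iu_i^2\le3\ell/N$ and $\max_\mu z_\mu^2\le3\ell$. A net argument gives, whp and for all $r,x,x'$,
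\begin{equation}\label{inj}
\Big|\sum_\mu r_\mu\,x\cdot G^\mu x'\Big|\le C\sqrt N\,|r||x||x'|,
\end{equation}
and the same bound holds for $J^\mu$. Given $(u,z)$, we can write
\begin{equation}\label{rep}
G^\mu=\widetilde G^\mu+\big(z_\mu-\langle\widetilde G^\mu,U\rangle\big)U/\varsigma
\end{equation}
with independent standard Gaussian $\widetilde G^\mu$. It follows that
\[
Y:=\frac1N\sum_\mu y_\mu J^\mu=\alpha\,uu^T+\sqrt{\alpha/2}\;W+o(1),
\]
where $W$ is a GOE matrix with limiting spectrum $[-2,2]$, independent of $u$. We use the following known facts on this spiked matrix \cite{BGN}. For $\alpha>1/2$, its top eigenvalue $\lambda_1$ and unit eigenvector $v$ satisfy
\begin{equation}\label{bbp}
\lambda_1\to\alpha+\tfrac12,\qquad (u\cdot v)^2\to1-\tfrac1{2\alpha}.
\end{equation}
The other eigenvalues have modulus at most $\sqrt{2\alpha}+o(1)$ and follow the semicircle law of variance $\alpha/2$.

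Now condition on $(u,z)$ and let a procedure reveal linear forms of the individual matrices adaptively. Let $P_\mu$ be the orthogonal projector on the forms of $G^\mu$ revealed so far. Put
\[
\theta_\mu=\|P_\mu U\|^2,\qquad V_\mu=\varsigma-\theta_\mu,\qquad R_\mu=\frac{z_\mu-\langle P_\mu G^\mu,U\rangle}{V_\mu}.
\]

\begin{lemma}\label{bridge}
(a) Given the past, the $P_\mu^\perp G^\mu$ are independent and Gaussian. If $V_\mu>0$, the mean is $R_\mu P_\mu^\perp U$ and the covariance is $P_\mu^\perp-(P_\mu^\perp U)^{\otimes2}/V_\mu$.

(b) Let $\theta\le1/10$ be deterministic. Whp, $|R_\mu-z_\mu/\varsigma|\le3\sqrt{\theta\ell}$ for all $\mu$ and all times at which $\theta_\mu\le\theta$.
\end{lemma}

\begin{proof}
Each form is fixed given the past. Hence (a) follows by induction from the formula for conditioning a Gaussian vector on linear forms, starting from Eq.~\eqref{rep}.

Suppose the next forms increase $\theta_\mu$ by $\tau$, which is known given the past. By (a), the increment of $\langle P_\mu G^\mu,U\rangle$ has law
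\begin{equation}\label{incr}
\mathcal N\big(\tau R_\mu,\ \tau(1-\tau/V_\mu)\big).
\end{equation}
The increment of $R_\mu$ is therefore a centered Gaussian of variance $1/(V_\mu-\tau)-1/V_\mu$. While $\theta_\mu\le\theta$ and $\varsigma\ge0.9$, these variances add up to at most $2\theta$. The exponential martingale inequality bounds the failure probability by $2N^{-9/4}$ for each $\mu$.
\end{proof}

\section*{Appendix B: The lower bound}

We prove Theorem~\ref{main}(i). Following \cite{SER}, which builds on \cite{PW}, we control a power close to one of a truncated likelihood ratio. We do so along each trajectory and keep track of the contribution of each datapoint.

Fix the seed and a small $\epsilon>0$. There are at most $N\ell^2$ calls, and we may assume at most $N\ell^2$ steps. Let $n_\mu$ be the total number of calls to $\mu$, and let $P_\mu(t),\theta_\mu(t)$ refer to the first $t$ steps. Note that $P_\mu(t+1)$ is determined by the labels and the answers of the first $t$ steps, and has rank at most $Nn_\mu$.

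The labels are noiseless, so a matrix that is read almost entirely makes the likelihood singular. We treat such datapoints separately. For a fixed set $\EE$ of $k\le\ell^6$ datapoints, let $\QQ$ be the law in which the $z_\mu$ with $\mu\notin\EE$ are replaced by independent standard Gaussians. There are $e^{O(\ell^7)}$ such sets. Let $\mathcal A_t$ be the event that $1-\varsigma\le3\ell/N$ and $\theta_\mu(t)\le\ell^{-3}$ for all $\mu\notin\EE$.

Consider the joint law of $u$, $z$, $(G^\mu)_{\mu\in\EE}$ and the answers of the first $t$ steps. On $\mathcal A_t$, its density under $\PP$ relative to $\QQ$ is
\[
L_t=\prod_{\mu\notin\EE}\frac{\varphi_{V_\mu}(V_\mu R_\mu)}{\varphi_1(z_\mu)},
\]
where $\varphi_V$ is the centered Gaussian density of variance $V$.

\emph{Step 1: growth of the likelihood.} By Lemma~\ref{bridge}(a) and Eq.~\eqref{incr}, a call to $\mu\notin\EE$ multiplies $L$ by the density ratio $\Lambda$ of $\mathcal N(\sqrt\tau R_\mu,1-r)$ to $\mathcal N(0,1)$, with $r=\tau/V_\mu$. For $r\le1/2$, a Gaussian integral gives
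\[
\E_\PP[\Lambda^\epsilon\mid\text{past}]
=\frac{(1-r)^{-\epsilon/2}}{\sqrt{1+\epsilon r}}\exp\frac{\epsilon(1+\epsilon)\tau R_\mu^2}{2(1+\epsilon r)}
\le\exp\Big[\epsilon\Big(\frac{1+\epsilon}2\tau R_\mu^2+r^2\Big)\Big].
\]
Dividing $(L_t/L_0)^\epsilon$ by the product of these bounds gives a nonnegative supermartingale, which we stop before $\mathcal A_t$ fails. It ever exceeds $e^{\epsilon\ell^8}$ with probability at most $e^{-\epsilon\ell^8}$. This allows a union bound over $\EE$.

On $\mathcal A_t$ we have $r^2\le4\ell^{-3}\tau$ and $L_0\le\varsigma^{-M/2}=e^{O(\ell)}$. By Lemma~\ref{bridge}(b), also $R_\mu^2=z_\mu^2+o(1)$ uniformly. So whp, for all $\EE$ and $t$, on $\mathcal A_t$,
\begin{equation}\label{lik}
\log L_t\le\frac12\sum_{\mu\notin\EE}\big[(1+\epsilon)z_\mu^2+\epsilon\big]\theta_\mu(t)+2\ell^8 .
\end{equation}

\emph{Step 2: overlap requires likelihood.} Let $\omega$ be the uniform law on the unit sphere. Let $f$ be $\sqrt2$-Lipschitz on the sphere, with values in $[0,\sqrt2]$ and mean $\bar f$. Concentration of measure \cite{Led} states that $\omega(f-\bar f\ge s)\le e^{-(N-2)s^2/4}$ for $s>0$. Integrating this bound gives
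\begin{equation}\label{levy}
\int e^{\frac{N-2}4(f-\bar f)_+^2}\,d\omega\le N .
\end{equation}

Let $\Phi(u)=(\langle G^\mu,U\rangle)_{\mu\in\EE}$, viewed as a map on the sphere. Let $\mathcal G$ be the event that $\|G^\mu\|\le N$ for $\mu\in\EE$ and that the $k$ singular values of $d\Phi$ at $u$ are at least $1$. Given $u$, the rows of $d\Phi$ are independent Gaussian vectors of covariance $(2+o(1))(I-uu^T)$. Whp, over all datapoints, their squared norms exceed $N$ and their scalar products are $\tO(\sqrt N)$. Hence whp $\mathcal G$ holds for all $\EE$.

Let $f$ now be chosen from the labels and the answers of the first $t$ steps, and put $\Gamma=\frac{N-2}4(f(u)-\bar f-2/N)_+^2$. We claim that
\begin{equation}\label{tube}
\E_\QQ\big[e^\Gamma1_{\mathcal G}\big]\le e^{O(\ell^7)} .
\end{equation}
Under $\QQ$, condition on all matrices and on the labels outside $\EE$. Then $u$ is uniform, and $f=f_s$ depends on it only through $s=\Phi(u)$. If $k=0$, the claim is Eq.~\eqref{levy}. Otherwise use the coarea formula to write $\omega=\int\omega_s\,ds$ on the regular set of $\Phi$, with $\omega_s$ carried by $\{\Phi=s\}$.

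For $h\in[0,N^{-11}]^k$, follow the vector field $d\Phi^T(d\Phi\,d\Phi^T)^{-1}h$ for unit time, starting from $\mathcal G$. The second derivative of $\Phi$ is $O(N^2)$. Along the flow the singular values thus stay above $1/2$, the speed is at most $2|h|$ and the divergence is $O(N^3|h|)$. The flow shifts $\Phi$ by $h$, moves points by less than $1/N$, and has Jacobian in $[1/2,2]$. Therefore
\[
\int_{\mathcal G}e^{\Gamma}\,d\omega_s\le2\int e^{\frac{N-2}4(f_s-\bar f_s)_+^2}\,d\omega_{s+h}.
\]
Averaging over $h$ and using Eq.~\eqref{levy} bounds the left side by $2N^{11k+1}$. Integrating over $s\in[-N,N]^k$ proves Eq.~\eqref{tube}.

By change of measure, $\E_\PP[1_{\mathcal A_t\cap\mathcal G}\,e^\Gamma/L_t]\le e^{O(\ell^7)}$. Apply this to $f(u)=\|P_\mu(t+1)U\|$ for every $\mu$ and, at the final step $T$, to $f(u)=\sqrt2|u\cdot\hat w|/|\hat w|$. Both are $\sqrt2$-Lipschitz, the first because $\|uu^T-u'u'^T\|\le\sqrt2|u-u'|$. Markov's inequality and a union bound show that whp, for all $\EE$, $t$ and these $f$,
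\begin{equation}\label{surprise}
\Gamma\le\log L_t+\ell^8\qquad\text{on }\mathcal A_t .
\end{equation}

The coordinates $\sqrt2u_iu_j$ of $U$ are centered and uncorrelated, with variance at most $2/N^2$. So $\bar f^2\le2n_\mu/N$ for the first function, while $\bar f^2\le2/N$ for the second. Put $c_\mu=2z_\mu^2+8\epsilon(z_\mu^2+1)$. Combine Eqs.~\eqref{lik} and \eqref{surprise} with $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^2$. On $\mathcal A_t$ we get
\begin{equation}\label{rec}
\theta_\mu(t+1)\le\frac1N\sum_{\nu\notin\EE}c_\nu\theta_\nu(t)+\frac{C_\epsilon(n_\mu+\ell^8)}N .
\end{equation}
For $t=T$, the same bound without $n_\mu$ holds for $2\ov(\hat w)$.

\emph{Step 3: comparison with Eq.~\eqref{mech}.} Since Eq.~\eqref{rec} holds for all $\EE$ at once, we may take $\EE=\{\mu:n_\mu>N\ell^{-4}\}$. Define $a_\mu$ by the update in Eq.~\eqref{mech}, with $a_\mu(0)=0$ and
\[
S(t)=S_0+\frac1N\sum_\mu c_\mu a_\mu(t),\qquad S_0=\ell^9/N .
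\]
These sequences are nondecreasing. Suppose that $S(T)\le\ell^{-4}$. We have $\sum_\mu c_\mu n_\mu=O(N\ell^3)$. Induction on $t$ in Eq.~\eqref{rec} then gives $\theta_\mu(t)\le a_\mu(t)+C_\epsilon n_\mu/N\le\ell^{-3}$ for all $\mu\notin\EE$. So $\mathcal A_T$ holds and $2\ov(\hat w)\le S(T)$. It remains to prove that $S(T)\le N^{-c}$ whp.

\emph{Step 4: random batches.} Whp $\bar c=\sum_\mu c_\mu/N=2\alpha+O(\epsilon)$. Averaging over the selection variables at fixed labels gives
\[
\E S(t+1)=[1+b(\bar c-1)]\,\E S(t)+bS_0 .
\]
Hence $\E S(T)\le(T+1)S_0[1+b(\bar c-1)]^T$. If $bMT\le(\kappa(b)-\varepsilon)N\ell$ and $\epsilon$ is small, this is at most a negative power of $N$. Markov's inequality concludes.

\emph{Step 5: free selection.} Assign to a call made at step $t$ the level $\log(S(t-1)/S_0)$, and let $H=\log(S(T)/S_0)$. For $0\le s<H$, let $s_\mu(s)$ be the highest level not exceeding $s$ among the calls to $\mu$, or $-\infty$ if there is none. Up to and including the first step with $S(t)>S_0e^s$, all calls have level at most $s$. Therefore
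\[
1-e^{-s}\le\frac1N\sum_\mu c_\mu e^{-(s-s_\mu(s))}.
\]
Let $x_{\mu j}$ be the gap between the level of the $j$-th call to $\mu$ and that of the next one, or $H$ for the last call. Then $\sum_jx_{\mu j}\le H$, and integration over $s$ gives
\[
H-1\le\frac1N\sum_\mu\sum_{j\le n_\mu}c_\mu\big(1-e^{-x_{\mu j}}\big).
\]
Put $p=4y_c^2$ and $\phi(c)=\sup_{x>0}[c(1-e^{-x})-p]_+/x$. The function $\phi$ is $1$-Lipschitz, and
\begin{equation}\label{dual}
c(1-e^{-x})\le p+x\,\phi(c)\qquad\text{for all }x\ge0 .
\end{equation}
For $c\le p$ we have $\phi(c)=0$. For $c>p$, differentiation shows that the maximizer solves $1-(1+x)e^{-x}=p/c$. By Eqs.~\eqref{period} and \eqref{kstar}, $\alpha\E\phi(4y^2)=1-p\kappa_*$. Since $2z_\mu^2=4y_\mu^2$, the law of large numbers now gives, whp,
\[
H-1\le\frac pN\sum_\mu n_\mu+H\big(1-p\kappa_*+O(\epsilon)\big).
\]
If $\sum_\mu n_\mu\le(\kappa_*-\varepsilon)N\ell$ and $\epsilon$ is small, then $H\le(1-2c)\ell$ for some $c>0$. Thus $S(T)\le N^{-c}$. \qed

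\emph{Proof of Eq.~\eqref{compare}.} Let $x_1>0$ solve $x_1=2\alpha(1-e^{-x_1})$. Averaging Eq.~\eqref{dual} at $c=4y^2$ and $x=x_1$ gives $\kappa_*\le\alpha/x_1$. Also $2\alpha-x_1=x_1/(e^{x_1}-1)<1$, so $\kappa_*<\kappa(0^+)$.

As $\alpha\downarrow1/2$, we have $y_c\to0$ and $x(y)\sim\sqrt2y_c/|y|$. Dominated convergence in Eq.~\eqref{kstar} gives $2\alpha-1\sim\sqrt2y_c\E|y|$ and $\kappa_*\sim\E|y|/(2\sqrt2y_c)$. Hence $(2\alpha-1)\kappa_*\to1/(2\pi)$, whereas $(2\alpha-1)\kappa(b)\to1/2$.

Finally, $\phi\ge0$ gives $\kappa_*\le1/(4y_c^2)$, and $y_c\to\infty$ with $\alpha$. \qed

\section*{Appendix C: The optimal algorithms}

We prove Theorem~\ref{main}(ii). Set aside two reserves of $\lfloor\epsilon N\rfloor$ datapoints each. The constants in the theorem are continuous in $\alpha$ and $\epsilon$ is arbitrarily small. We may therefore let $M$ and $\alpha$ refer to the remaining data.

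\emph{The schedule.} For a stationary schedule, let
\[
A_i=4\alpha\,\E\big[y^2\,1\{\text{selected at a given step and at none of the $i$ previous steps}\}\big],
\]
and define $\rho$ by $\sum_{i\ge0}A_i\rho^{-i}=\rho$. For random batches, $A_i=2\alpha b(1-b)^i$ and $\rho=1+b(2\alpha-1)$.

For free selection, fix a small $h>0$. Give each datapoint with $x(y_\mu)\le1/h$ the period $D=\lceil x(y_\mu)/h\rceil$ and an independent uniform phase, and leave out the others. With $\rho=e^{sh}$, as $h\to0$,
\[
\sum_iA_i\rho^{-i-1}=4\alpha\,\E\Big[y^2\frac{1-\rho^{-D}}{D(\rho-1)};\ x(y)\le\frac1h\Big]\longrightarrow4\alpha\,\E\Big[y^2\frac{1-e^{-sx(y)}}{sx(y)}\Big].
\]
The limit is strictly decreasing in $s$ and equals $1$ at $s=1$, so $\log\rho\sim h$. Whp each step uses at most $(h\kappa_*+o(1))N$ calls. In both cases, $\ell/\log\rho$ steps cost at most $(\kappa+\varepsilon/2)N\ell$. We halt the algorithm if it exceeds its budget.

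\emph{The escape stage.} We combine Lanczos orthogonalization with a table of past answers, as in stochastic average gradient methods \cite{SAG}. Start from a uniform unit vector $e_0$. Given orthonormal $e_0,\dots,e_k$, call the selected datapoints at $w(k)=\sum_{j\le k}\rho^{j/2}e_j$. Let $k_\mu$ be the step of the previous call to $\mu$, with $w(k_\mu)=0$ if there was none. Let $\Pi_k$ project orthogonally to $e_0,\dots,e_k$. Set
\begin{equation}
d_\mu=\rho^{-k/2}\big(w(k)-w(k_\mu)\big),\qquad g=\frac2N\sum_\mu\sigma_\mu(k)z_\mu\Pi_kG^\mu d_\mu,\qquad e_{k+1}=\frac g{|g|}.
\end{equation}
Put $\delta=e^{-\sqrt\ell}$ and stop at the largest $K$ with $\rho^{K/2}\le\delta\sqrt N$. Then $K\le\ell/\log\rho$.

\begin{lemma}\label{escape}
Whp, $|u\cdot e_K|\ge\delta/\ell$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{bridge}, revealing only the vectors $\Pi_kG^\mu d_\mu$. Every earlier increment of the same datapoint is orthogonal both to $d_\mu$ and to the range of $\Pi_k$. Hence the new forms are orthogonal to the old ones. Given the past, the vectors $\Pi_kG^\mu d_\mu$ are thus independent Gaussians, with mean $R_\mu\Pi_kUd_\mu$ and covariance $\frac12|d_\mu|^2\Pi_k-(\Pi_kUd_\mu)^{\otimes2}/V_\mu$.

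Put $m_j=\sqrt N\rho^{-j/2}\,u\cdot e_j$, and stop the analysis if some $|m_j|$ exceeds $\ell$. We have $U=uu^T+\tO(1/N)$. Before stopping, $\theta_\mu\le2\sum_{j\le k}|Ue_j|^2=\tO(\delta^2)$, so $R_\mu=z_\mu+\tO(\delta)$ by Lemma~\ref{bridge}(b). By Bernstein's inequality, whp the empirical versions of $A_0,\dots,A_k$ at every step $k$ are within $\tO(N^{-1/2})$ of these values. The conditional mean and covariance of $g$ are therefore
\[
\frac{\rho^{k/2}}{\sqrt N}\Big[\sum_{i\le k}A_i\rho^{-i}m_{k-i}\,\Pi_ku+\tO(\delta)\Big]
\qquad\text{and}\qquad\frac{s_k^2\Pi_k+\tO(\delta)}N,\qquad s_k^2=\sum_{i\le k}A_i\rho^{-i}.
\]
Here $s_k^2\ge A_0>0$ and $|\Pi_ku|^2=1-\tO(\delta^2)$. Gaussian concentration gives $|g|=s_k+\tO(\delta)$ at all steps, whp.

Let $\xi_k$ be $u\cdot g$ standardized by its conditional mean and variance, continued by fresh Gaussians after stopping. The $\xi_k$ are independent standard Gaussians, independent of $m_0$. Whp,
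\[
m_{k+1}=\frac1{s_k\sqrt\rho}\sum_{i\le k}A_i\rho^{-i}m_{k-i}+\rho^{-(k+1)/2}\xi_k+\tO(\delta).
\]
The coefficients of the $m_{k-i}$ are nonnegative and sum to $s_k/\sqrt\rho\le1$. So the errors at most add up, and $m_k=m_k^0+\tO(\delta)$, where $m^0$ solves the recursion without errors. Also $|m_k^0|\le|m_0|+\sum_j\rho^{-(j+1)/2}|\xi_j|$, which is tight. Whp the stopping thus never occurs.

By induction, the coefficient of $m_0$ in $m_K^0$ is at least $\prod_{k\ge0}(s_k/\sqrt\rho)$. This product is positive because $\rho-s_k^2=O(\rho^{-k})$. Since $m_0$ has a uniformly bounded density, $|m_K|\ge\ell^{-1/2}$ whp. The lemma follows from the choice of $K$.
\end{proof}

The rest of the algorithm uses $O(\sqrt\ell)$ full passes over the data, at a negligible cost. With random batches, we implement a pass by keeping $w$ fixed for $\lceil\ell^{1/4}\rceil$ steps. We discard in advance the $o(N)$ datapoints that miss one of these windows, a set which is independent of the data. This takes $O(\ell^{3/4})$ steps.

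\emph{Refreshing the estimate.} Let $e$ be a unit vector computed without a reserve $\mathcal B$. For a standard Gaussian symmetric matrix $\widetilde G$, the vector $\sqrt2\,\widetilde Ge$ has law $\mathcal N(0,I+ee^T)$. So Eq.~\eqref{rep} gives
\begin{equation}\label{refresh}
\sqrt{\frac2N}\sum_{\mu\in\mathcal B}\frac{z_\mu}{|z_{\mathcal B}|}G^\mu e=\big(\sqrt{2\epsilon}+o(1)\big)(u\cdot e)\,u+\zeta+\tO(N^{-1/2}),
\end{equation}
where $\zeta\sim\mathcal N(0,I/N)$ is independent of $u$, $e$ and the other data.

Apply this to $e_K$ with the first reserve. By Lemma~\ref{escape} and Eq.~\eqref{bbp}, the result has bounded norm and a component of order at least $\delta/\ell$ along $v$. Then $O(\sqrt\ell)$ power iterations with $Y$ produce $\pm v+o(1)$. Apply Eq.~\eqref{refresh} to this vector with the second reserve, and rescale by a known constant. Up to a global sign we obtain
\begin{equation}\label{hot}
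x_0=q_0u+\sqrt{q_0(1-q_0)}\,\zeta+o(1),
\end{equation}
with a known $q_0\in(0,1)$ and with $\zeta$ independent of $u$ and of the main data.

\emph{The final stage.} We finish with a bounded number of AMP iterations, analyzed by the conditioning method of \cite{Bol,BM}. See \cite{MS} for AMP on unplanted polynomial systems. For symmetric $X$, and for $Z\in\RR^{M\times N}$ with rows $Z_\mu$, put
\[
F(X)=M^{-1/2}\big(\langle G^\mu,X\rangle\big)_\mu,\qquad B(Z)=\sqrt{2/N}\sum_\mu G^\mu Z_\mu .
\]
Let $q_{k+1}=2\alpha q_k/(2\alpha q_k+1-q_k^2)$, $\beta_k=q_{k+1}/(\sqrt{2\alpha}\,q_k)$ and $\beta_{-1}=0$. Iterate
\begin{align*}
r_k&=z/\sqrt M-F(x_kx_k^T)+\sqrt{2/\alpha}\,\beta_{k-1}(x_{k-1}\cdot x_k)\,r_{k-1},\\
x_{k+1}&=\beta_k\big[B(r_kx_k^T)+\sqrt{2\alpha}\,q_kx_k-\beta_{k-1}(r_{k-1}\cdot r_k)\,x_{k-1}\big].
\end{align*}
Each iteration needs one pass, and $x_k$ is odd in $x_0$.

\begin{lemma}\label{se}
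For every fixed $k$, both $u\cdot x_k$ and $|x_k|^2$ tend to $q_k$ in probability.
\end{lemma}

\begin{proof}
By Eq.~\eqref{inj}, the iteration is Lipschitz on bounded sets, uniformly in $N$. We may thus drop the error in Eq.~\eqref{hot} and replace $z/\sqrt M=F(U)$ by $F(uu^T)$. The tensor $\mathcal T=(G^\mu)_\mu$ is then independent of $(u,x_0)$.

Let $\hat X_i$ be the Gram--Schmidt orthonormalization of $uu^T,x_0x_0^T,x_1x_1^T,\dots$, and let $\hat Z_j$ be that of the matrices $Z_j=r_jx_j^T$. Let $\xi_i$ be the part of $F(\hat X_i)$ orthogonal to all earlier $r$'s and $\xi$'s. Let $\zeta_j$ be the part of $B(\hat Z_j)$ orthogonal to $u,x_0,\dots,x_j$ and to all earlier $\zeta$'s. Write $(Z\odot\zeta)_\mu=(Z_\mu\zeta^T+\zeta Z_\mu^T)/\sqrt2$.

Evaluating $F(\hat X_i)$ reveals $\mathcal T$ on the subspace $\{\xi\otimes\hat X_i\}_\xi$. Evaluating $B(\hat Z_j)$ reveals it on $\{\hat Z_j\odot\zeta\}_\zeta$. Impose on $\xi$, or on $\zeta$, the orthogonality conditions just listed. This removes a bounded number of dimensions. What remains is isometrically parametrized by $\xi$ or $\zeta$, and is orthogonal to everything revealed before. Hence $|\xi_i|\to1$ and $|\zeta_j|\to1$, and the revealed part of $\mathcal T$ is
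\[
\sqrt M\sum_i\xi_i\otimes\hat X_i+\sqrt N\sum_j\hat Z_j\odot\zeta_j,
\]
up to a term whose Frobenius norm is tight. Put $\Xi(X)=\sum_i\langle\hat X_i,X\rangle\xi_i$ and $\Psi(Z)=\sum_j\langle\hat Z_j,Z\rangle\zeta_j$. These maps are asymptotically isometric on the spans of the $\hat X_i$ and of the $\hat Z_j$. At each evaluation, with sums running over the vectors defined so far,
\begin{align*}
F(X)&=\Xi(X)+\sqrt{2/\alpha}\sum_j\hat Z_jX\zeta_j+o(1),\\
B(Z)&=\Psi(Z)+\sqrt{2\alpha}\sum_i\hat X_iZ^T\xi_i+\sum_j\hat Z_j^TZ\zeta_j+o(1).
\end{align*}

We show by induction, together with the lemma, that
\[
r_k=\Xi(uu^T-x_kx_k^T)+o(1),\qquad x_{k+1}=q_{k+1}u+\beta_k\Psi(Z_k)+o(1).
\]
The formula for $x_k$ gives $x_k\cdot\zeta_j=\beta_{k-1}\langle\hat Z_j,Z_{k-1}\rangle+o(1)$. For $k=0$ these products vanish by construction. So the sums over $j$ in $F(x_kx_k^T)$ and $B(Z_k)$ cancel the memory terms of the iteration. This proves the formula for $r_k$. That formula gives
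\[
\sum_i\hat X_iZ_k^T\xi_i=(uu^T-x_kx_k^T)x_k+o(1)=q_k(u-x_k)+o(1),
\]
which proves the formula for $x_{k+1}$. Finally $\Psi(Z_k)\perp u$ and $\|Z_k\|^2\to q_k(1-q_k^2)$. Hence $u\cdot x_{k+1}\to q_{k+1}$ and $|x_{k+1}|^2\to q_{k+1}^2+\beta_k^2q_k(1-q_k^2)=q_{k+1}$.
\end{proof}

The map $q_k\mapsto q_{k+1}$ is increasing on $(0,1)$, and $q_{k+1}-q_k$ has the sign of $2\alpha-1-q_k$. So $q_k\to\min(1,2\alpha-1)$. The output $\hat w=\sqrt Nx_k$ has $\Delta\to1-q_k$, and a large fixed $k$ proves Theorem~\ref{main}(ii). \qed

\section*{Appendix D: Plain SGD}

We prove Theorem~\ref{plain}. Near the origin, Eq.~\eqref{sgd} reduces to
\[
w_{t+1}=(I+\eta Y_t)w_t,\qquad Y_t=\frac1{bN}\sum_\mu\sigma_\mu(t)y_\mu J^\mu .
\]
By Eq.~\eqref{inj}, $Y_t$ has bounded norm and the neglected term is $O(|w|^3)$. Over $O(\ell)$ steps the error is at most $N^{C'}|w(0)|^3$, with $C'$ independent of $C$. For large $C$ it therefore suffices to study the linear dynamics from $w_0\sim\mathcal N(0,I)$. We use second moments, as in the analysis of Oja's algorithm in \cite{Jain}.

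Given the data, and with $D=I+\eta Y$, every symmetric $Q$ satisfies
\[
\E[w_{t+1}\cdot Qw_{t+1}\mid w_t]=w_t\cdot\big(DQD+\mathcal K(Q)\big)w_t,\qquad
\mathcal K(Q)=\frac{\eta^2(1-b)}{bN^2}\sum_\mu y_\mu^2J^\mu QJ^\mu .
\]
By Eq.~\eqref{inj}, $\mathcal K(ee^T)=\tO(1/N)$ uniformly over unit vectors $e$. If $Q$ is a function of $Y$ with bounded operator norm, we claim that
\begin{equation}\label{iso}
\mathcal K(Q)=\frac{\eta^2(1-b)\alpha}{2b}\,\frac{\tr Q}N\,I+o(1).
\end{equation}
Condition on $u$, $z$ and $\Sigma=\sum_\mu z_\mu G^\mu$, which determines $Y$. Gaussian conditioning gives
\[
G^\mu=\widetilde G^\mu+\frac{z_\mu}{|z|^2}\Big(\Sigma-\sum_\nu z_\nu\widetilde G^\nu\Big)+\tO(1)\,U
\]
with independent standard Gaussian $\widetilde G^\mu$. Thus $J^\mu/\sqrt2=\widetilde G^\mu+\tO(1)$, and the correction changes $\mathcal K(Q)$ by $\tO(N^{-1/2})$. Now $\E\,\widetilde GQ\widetilde G=(I\tr Q+Q)/2$. The matrix Bernstein inequality \cite{Tro}, applied after truncating to $\|\widetilde G^\mu\|_{\rm op}\le2\sqrt N$, proves Eq.~\eqref{iso}.

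Put $\gamma=\eta/b=2+1/\alpha$. For $x>\sqrt{2\alpha}$, the Stieltjes transform $\mathfrak g(x)$ of the bulk of $Y$ solves $x=1/\mathfrak g+\alpha\mathfrak g/2$ with $0<\mathfrak g<\sqrt{2/\alpha}$. It equals $4/(\gamma\alpha)$ at
\[
x_*=\frac{2\alpha+1}4+\frac{2\alpha}{2\alpha+1},\qquad\text{and}\qquad 2\gamma\Big(\alpha+\frac12-x_*\Big)=\frac{(2\alpha-1)^2}{2\alpha}=\frac\alpha{\kappa_{\rm SGD}} .
\]
Fix $x$ slightly above $x_*$. Set $\nu=1+2\eta x$ and $\lambda=1+\eta\lambda_1$. For small $b$, whp $\nu$ lies between $\lambda^2$ and the rest of the spectrum of $D^2$, at a fixed distance from both.

Let $Q=(\nu-D^2)^{-1}$ on $v^\perp$, with $Qv=0$. Then $DQD=\nu Q-(I-vv^T)$. As $N\to\infty$ and then $b\to0$, the scalar in Eq.~\eqref{iso} tends to $\gamma\alpha\mathfrak g(x)/4<1$. So $\mathcal K(Q)\preceq I$ whp when $b$ is small.

Fix the data and $w_0$, and let $\mathsf a_t=\E(v\cdot w_t)^2$ and $\mathsf b_t=\E\,w_t\cdot Qw_t$. Their sum is comparable to $\E|w_t|^2$. For some $\chi=\tO(1/N)$,
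\[
\mathsf a_{t+1}\le\lambda^2\mathsf a_t+\chi(\mathsf a_t+\mathsf b_t),\qquad \mathsf b_{t+1}\le\nu\mathsf b_t+\mathsf a_t .
\]
Hence $\mathsf a_t+\chi\mathsf b_t/(\lambda^2-\nu)$ grows by a factor at most $\lambda^2+\tO(1/N)$ per step. Inserting this in the second inequality gives, for $t=O(\ell)$,
\begin{equation}\label{mom}
\E|w_t|^2\le C\lambda^{2t}(v\cdot w_0)^2+C\big(\nu^t+\lambda^{2t}\tO(1/N)\big)|w_0|^2 .
\end{equation}
Moreover $w_t-D^tw_0=\eta\sum_{s<t}D^{t-1-s}(Y_s-Y)w_s$ is a sum of martingale differences. So for every unit vector $e$,
\begin{equation}\label{var}
\E\big[e\cdot(w_t-D^tw_0)\big]^2\le\lambda^{2t}|w_0|^2\,\tO(1/N).
\end{equation}

Choose a deterministic $T_1$ with $N\nu^{T_1}\le\lambda^{2T_1}$ whp. We have $\log(\lambda^2/\nu)=2\gamma b(\alpha+\frac12-x)+O(b^2)+o(1)$. For $x$ close to $x_*$ and $b$ small, we can thus arrange $bMT_1\le(\kappa_{\rm SGD}+\varepsilon/2)N\ell$.

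By Eq.~\eqref{mom}, $|w_{T_1}|=\tO(\lambda^{T_1})$ whp. Given the batches and the part of $w_0$ orthogonal to $v$, the number $a=v\cdot w_{T_1}$ is an affine function of the standard Gaussian $v\cdot w_0$. Its slope is $\lambda^{T_1}(1+o(1))$, by Eq.~\eqref{var} with $w_0=e=v$. So whp $|a|\ge\lambda^{T_1}/\ell$ and $|w_{T_1}|=\tO(|a|)$.

Run $t=\lceil\sqrt\ell\,\rceil$ further steps and put $T=T_1+t$. Apply Eqs.~\eqref{mom} and \eqref{var} starting from $w_{T_1}$. Since $(\nu/\lambda^2)^t$ decays faster than any power of $\ell$, they give
\[
\E\big[|w_T|^2\mid w_{T_1}\big]\le Ca^2\lambda^{2t},\qquad u\cdot w_T=a\lambda^t\big(u\cdot v+o(1)\big).
\]
Markov's inequality and Eq.~\eqref{bbp} complete the proof. \qed

\end{document}
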